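\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tP}{\theta_{\mathrm P}}
\newcommand{\tO}{\theta_{\mathrm O}}
\newcommand{\AUL}{\mathrm{AUL}}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\logit}{logit}

\title{Improving Positive Unlabeled Evaluation: The Exact Error Exponent of Lift Estimation and an Estimator That Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In positive unlabeled (PU) learning, the lift curve of a classifier and the area under it (AUL) can be estimated from the labeled positives. Jiang et al.\ (2020) proved that, at one point of the curve, the error of this plug-in estimate exceeds $\epsilon$ with exponentially small probability. We improve their theorem in two ways. Firstly, we find the exact worst-case exponent for every class prior, labeling rate and $\epsilon$. The resulting bound has leading constant $2$, holds for every sample size and distribution, and also applies to AUL. With an allowance of one positive sample, it covers the whole curve at once.

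Secondly, we show that the plug-in estimator itself can be beaten. An explicit shrinkage toward $1/2$ has a strictly larger exponent, by a factor that tends to $2$ as the labeling rate tends to $1$. On imbalanced data, no estimator of the lift curve has a larger one. We also give a confidence band that needs neither the class prior nor the labeling rate.
\end{abstract}

\section{Introduction}
Many classifiers have to be tested on data in which some positive samples are marked and nothing else is. Reported frauds and recorded purchases are typical examples. The lift curve suits this situation. It records the fraction of positives found among the highest scored samples, and the marked positives can stand in for all positives when this fraction is computed.

Jiang et al.\ \cite{jiang} justified this substitution. Consider $n$ samples, a class prior $\tP$ and a labeling rate $\tO$. Under regularity conditions on the scores, they showed that the error at a fixed point of the curve exceeds $\epsilon$ with probability at most
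\begin{equation}\label{old}
4e^{-2n\gamma_0^2}+4\bigl[1-\tP\tO(1-e^{-\epsilon^2/18})\bigr]^n,
\end{equation}
where $\gamma_0>0$ depends on the unknown distribution. We improve both the analysis and the estimator.

For the analysis, Theorem~\ref{upper} replaces \eqref{old} by
\begin{equation}\label{new}
2\bigl[1-\tP(1-e^{-R})\bigr]^n
\end{equation}
with the largest possible $R$, and without regularity conditions. It treats a family of estimators that contains the plug-in estimator. It bounds the error at one point, the error of AUL, and the largest error along the curve.

For the estimator, Theorem~\ref{best} gives the best member of this family and its exponent in closed form. The best member is never the plug-in estimator. Theorem~\ref{lower} shows that on imbalanced data its exponent is optimal among \emph{all} estimators. For example, when $\tO=1/2$ one should multiply the distance of the plug-in estimate from $1/2$ by $1-4\epsilon^2$, and the optimal exponent is
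\[
R=(\tfrac12+\epsilon)\log(1+2\epsilon)+(\tfrac12-\epsilon)\log(1-2\epsilon).
\]
No concentration inequality for the plug-in estimator, however sharp, can reach this value.

Section~\ref{s2} fixes the setting and reviews earlier work. Section~\ref{s3} proves the error bounds, and Section~\ref{s4} designs the estimator. Section~\ref{s5} proves the lower bounds and compares the guarantees. Section~\ref{s6} concludes.

\section{Background and Related Work}\label{s2}
This section describes the model, which is that of \cite{jiang}, and the results closest to ours.

\subsection{Problem Settings}
The raw data $\X=\{(x_i,y_i)\}_{i=1}^n$ are i.i.d.\ from a distribution $\D$ on $\mathbb R^d\times\{\pm1\}$ with $\Pr[y=+1]=\tP\in(0,1)$. Given $\X$, each positive sample is labeled independently with probability $\theta=\tO\in(0,1)$. Negative samples are never labeled. The observed set $\hat\X$ consists of all the $x_i$ and their label indicators. Let $N$ be the number of positives and $m$ the number of labeled positives. Of these two numbers, only $m$ is observed.

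Fix a measurable score function $g$. Let $\alpha(s)$ be the fraction of positives with $g(x)\ge s$, and let $\hat\alpha(s)$ be the same fraction among labeled positives. Let $F_n$ be the empirical distribution function of all $n$ scores, and put $s_p=\inf\{s:F_n(s)\ge1-p\}$ for $0<p<1$. The true and plug-in areas are
\[
\AUL_{\rm PN}=\int_0^1\alpha(s_p)\,dp,\qquad \AUL_{\rm PU}=\int_0^1\hat\alpha(s_p)\,dp .
\]
Since $g(x_i)\ge s_p$ exactly when $F_n(g(x_i))\ge1-p$, these are the averages of $F_n(g(x_i))$ over the positives and over the labeled positives. All our upper bounds count the event $m=0$ as an error.

We write $h(y)=-y\log y-(1-y)\log(1-y)$, $\logit y=\log\frac y{1-y}$, and
\[
\kl(y\|q)=y\log\frac yq+(1-y)\log\frac{1-y}{1-q}.
\]

\subsection{PU Evaluation}
The closest result is \eqref{old}. Huang et al.\ \cite{huang} study the unbiasedness of AUL and use it as a training objective. Claesen et al.\ \cite{claesen} bound performance measures through confidence intervals for the rank distribution of the labeled positives. Jain et al.\ \cite{jain} correct such measures using the class prior. Recent work treats benchmarking and model selection \cite{wang,reliable}. We know of no earlier determination of the optimal error exponent in this model.

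\subsection{Concentration and Minimax Estimation}
Given $\X$ and $m$, the labeled positives are a sample without replacement from the positives. The inequalities of Hoeffding \cite{hoeffding} and Serfling \cite{serfling} therefore apply to $\hat\alpha(s_p)$; see \cite{shekhar} for recent intervals based on rate functions. Bounds that are uniform in the threshold were proved by Massart \cite{massart} and Reeve \cite{reeve} for i.i.d.\ samples. Two-sample and finite-population versions are studied by Wei and Dudley \cite{wei} and by Greene and Wellner \cite{greene}. These tail inequalities, including the ones conjectured in \cite{wei,greene}, concern unshrunk empirical proportions.

We borrow from Reeve's proof the use of a reverse martingale with a shifted time origin, together with the concavity of $1/\log(1+r/t)$. The supermartingale in Theorem~\ref{free} is a discrete version of his martingale.

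Shrinkage toward the midpoint is classical under squared loss \cite{hodges}. Juditsky and Nemirovski \cite{jn} construct nearly minimax affine estimators of a linear functional from the Hellinger affinity. For the mean of $m$ i.i.d.\ Bernoulli variables, their method already gives the expression $2(1-4\epsilon^2)^{m/2}$. Theorem~\ref{free} obtains it for a whole finite-population curve. Their theory does not cover our main problem, where the target is random, the estimator is a ratio and $N$ is hidden. The main new ingredient for that problem is the convexity statement in Lemma~\ref{convex}.

\section{Lift and AUL Estimation with the Exact Exponent}\label{s3}
We study the estimators
\[
T_\kappa(s)=\tfrac12+\kappa\bigl(\hat\alpha(s)-\tfrac12\bigr),\qquad
\AUL_\kappa=\tfrac12+\kappa\bigl(\AUL_{\rm PU}-\tfrac12\bigr).
\]
The plug-in estimators are the case $\kappa=1$.

A \emph{table} is a triple $(t,a,b)\in(0,1)^3$. It describes a sample in which a fraction $t$ of the positives lie above the threshold, and in which the labeled fractions of the positives above and below it are $a$ and $b$. Put
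\[
f=ta+(1-t)b,\qquad u=\frac{ta}f,\qquad K(t,a,b)=t\kl(a\|\theta)+(1-t)\kl(b\|\theta).
\]
Thus $t$, $u$ and $f$ play the roles of $\alpha$, $\hat\alpha$ and $m/N$. Define
\begin{equation}\label{R}
R_\kappa=\inf\bigl\{K(t,a,b):\ \tfrac12+\kappa(u-\tfrac12)-t=\epsilon\bigr\},
\qquad B(R)=1-\tP(1-e^{-R}).
\end{equation}

\begin{theorem}\label{upper}
Let $0<\epsilon<1$ and $|1-2\epsilon|<\kappa\le1$. For all $n$, $\D$, $g$ and $p$,
\begin{align}
\Pr\bigl[\,|T_\kappa(s_p)-\alpha(s_p)|>\epsilon\,\bigr]&\le2B(R_\kappa)^n,\label{u1}\\
\Pr\bigl[\,|\AUL_\kappa-\AUL_{\rm PN}|>\epsilon\,\bigr]&\le2B(R_\kappa)^n,\label{u2}\\
\Pr\bigl[\,\sup_s|T_\kappa(s)-\alpha(s)|>\epsilon+1/N\,\bigr]&\le2B(R_\kappa)^n.\label{u3}
\end{align}
Conditionally on $\X$, each of the three probabilities is at most $2e^{-NR_\kappa}$.
\end{theorem}

The proof uses three lemmas. The first describes the optimization in \eqref{R}, the second handles one threshold and AUL, and the third handles all thresholds together.

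\subsection{Convexity of the Cost}
Put
\[
c=\epsilon-\tfrac{1-\kappa}2>0,\qquad \bar f=\kappa-c\in(0,1).
\]
The constraint in \eqref{R} reads $t=\kappa u-c$. It implies $u>t$, and hence $b<f<a$. The tables that satisfy it are parametrized by
\[
0<f<\bar f,\qquad \frac c{\kappa-f}<u<1,\qquad a=\frac{fu}t,\qquad b=\frac{f(1-u)}{1-t}.
\]
Since $\kl(y\|\theta)+h(y)$ is affine in $y$,
\[
K=\kl(f\|\theta)+J(f,u),\qquad\text{where } J(f,u)=h(f)-th(a)-(1-t)h(b).
\]
Let $I(f)=\inf_uJ(f,u)$. Then $0\le I(f)\le h(f)$ and $R_\kappa=\inf_f[\kl(f\|\theta)+I(f)]$. We also write
\[
\sigma=\frac f\kappa,\qquad \Delta=\logit a-\logit b,\qquad \gamma=\log\frac{1-b}{1-a}.
\]

\begin{lemma}\label{convex}
For $0<f<\bar f$, the function $J(f,\cdot)$ has a unique minimizer, characterized by $\sigma\Delta=\gamma$. The function $I$ is smooth and convex on $(0,\bar f)$, and extends continuously to $[0,\bar f]$ with $I(0)=0$. There is $f_\circ\in(0,1)$ such that
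\begin{equation}\label{support}
\kl(f\|\theta)+I(f)\ge R_\kappa+\kl(f\|f_\circ)\qquad(0\le f\le\bar f).
\end{equation}
\end{lemma}

\begin{proof}
We have $\partial_fa=a/f$, $\partial_fb=b/f$, $\partial_ua=\kappa(\sigma-a)/t$ and $\partial_ub=\kappa(b-\sigma)/(1-t)$. Differentiation gives
\begin{equation}\label{first}
J_u=\kappa(\sigma\Delta-\gamma),\qquad J_f=u\logit a+(1-u)\logit b-\logit f .
\end{equation}
With $W=\dfrac{a-b}{\sigma(1-a)(1-b)}$, the second derivatives are
\begin{gather*}
J_{uu}=\kappa^2\left[\frac{(a-\sigma)^2}{ta(1-a)}+\frac{(\sigma-b)^2}{(1-t)b(1-b)}\right],\qquad
J_{uf}=\Delta-(1-\sigma)W,\\
J_{ff}=\frac1{f^2}\left[\frac{ta}{1-a}+\frac{(1-t)b}{1-b}-\frac f{1-f}\right]
=\frac{t(1-t)(a-b)^2}{f^2(1-f)(1-a)(1-b)}.
\end{gather*}
In particular $J_{uu}>0$. Also $J_u=f\log(a/b)-(\kappa-f)\gamma$. This tends to $-\infty$ at the left end of the range of $u$, where $a\to1$, and to $+\infty$ at the right end, where $b\to0$. The first claim follows. By the implicit function theorem, $I$ is smooth, with $I'=J_f$ and $I''=J_{ff}-J_{uf}^2/J_{uu}$ evaluated at the minimizer.

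Since $1-f=(1-t)(1-b)+t(1-a)$,
\begin{equation}\label{product}
\begin{aligned}
\frac{J_{ff}J_{uu}}{W^2}&=\frac{(1-t)(1-b)}{1-f}\,\frac{(a-\sigma)^2}a+\frac{t(1-a)}{1-f}\,\frac{(\sigma-b)^2}b\\
&\ge\min\left\{\frac{(a-\sigma)^2}a,\frac{(\sigma-b)^2}b\right\}.
\end{aligned}
\end{equation}
To bound $J_{uf}$, let $Y$ be a random variable with $\logit Y$ uniform on $[\logit b,\logit a]$. Its density on $[b,a]$ is $1/(\Delta y(1-y))$. So at the minimizer
\[
\mathbb EY=\frac\gamma\Delta=\sigma,\qquad \mathbb E\frac Y{1-Y}=\frac{\sigma W}\Delta .
\]
As $\log y$ is a concave function of $\logit y$, we have $\mathbb E\log Y\ge\frac12\log(ab)$. Hence, for any $0<b<a<1$,
\begin{equation}\label{mean}
\sqrt{ab}\le\gamma/\Delta<a .
\end{equation}
The convex function $y/(1-y)$ has chord $(y-ab)/((1-a)(1-b))$ over $[b,a]$. Jensen's inequality and the chord give
\[
\frac\sigma{1-\sigma}\le\frac{\sigma W}\Delta\le\frac{\sigma-ab}{(1-a)(1-b)} .
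\]
Therefore
\[
0\le-\frac{J_{uf}}W=1-\sigma-\frac\Delta W\le1-\sigma-\frac{\sigma(1-a)(1-b)}{\sigma-ab}
=\frac{(a-\sigma)(\sigma-b)}{\sigma-ab}.
\]
The last expression is at most $(a-\sigma)/\sqrt a$, because $\sigma-b\le\sigma-ab$. It is also at most $(\sigma-b)/\sqrt b$, because
\[
\sigma-ab-(a-\sigma)\sqrt b=(1+\sqrt b)(\sigma-a\sqrt b)\ge0
\]
by \eqref{mean}. Comparison with \eqref{product} gives $J_{uf}^2\le J_{ff}J_{uu}$, so $I$ is convex. The continuous extension exists because $0\le I\le h$.

Let $f_\circ$ minimize $\kl(\cdot\|\theta)+I$ on $[0,\bar f]$. Then $f_\circ>0$, since $I(f)\le fI(\bar f)/\bar f$ while $\kl(\cdot\|\theta)$ has slope $-\infty$ at $0$. Let $\beta$ be the derivative of $\kl(\cdot\|\theta)$ at $f_\circ$. Minimality of $f_\circ$ and convexity of $I$ give $I(f)\ge I(f_\circ)-\beta(f-f_\circ)$. Adding the identity
\[
\kl(f\|\theta)=\kl(f_\circ\|\theta)+\beta(f-f_\circ)+\kl(f\|f_\circ)
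\]
proves \eqref{support}.
\end{proof}

\subsection{One Threshold and AUL}
\begin{lemma}\label{weights}
Let $w_1,\dots,w_N\in[0,1]$ have average $t$. Let $\xi_1,\dots,\xi_N$ be independent Bernoulli$(\theta)$ variables with sum $m$. Then
\[
\Pr\Bigl[m=0\ \text{ or }\ \frac\kappa m\sum_i\xi_iw_i-t>c\Bigr]\le e^{-NR_\kappa}.
\]
\end{lemma}

\begin{proof}
If $t=0$ or $t\ge\bar f$, the event reduces to $m=0$. In that case \eqref{support} at $f=0$ gives $1-\theta\le e^{-R_\kappa}$, as needed.

Otherwise put $u=(t+c)/\kappa\in(t,1)$. The event implies $\sum_i\xi_i(w_i-u)\ge0$. Let $\Lambda(y)=\log(1-\theta+\theta e^y)$. As in \cite{hoeffding}, Markov's inequality and the convexity of $\Lambda$ bound the probability by $e^{N\psi(\lambda)}$ for every $\lambda\ge0$, where
\[
\psi(\lambda)=t\Lambda(\lambda(1-u))+(1-t)\Lambda(-\lambda u).
\]
Since $\psi'(0)=\theta(t-u)<0$ and $\psi(\lambda)\to\infty$, there is $\lambda>0$ with $\psi'(\lambda)=0$. Put $a=\Lambda'(\lambda(1-u))$ and $b=\Lambda'(-\lambda u)$. Then $ta(1-u)=(1-t)bu$, so the table $(t,a,b)$ satisfies the constraint in \eqref{R}. The identity $\kl(\Lambda'(y)\|\theta)=y\Lambda'(y)-\Lambda(y)$ gives $-\psi(\lambda)=K(t,a,b)\ge R_\kappa$.
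\end{proof}

\subsection{All Thresholds}
For $r>0$, define
\[
\Phi(y)=(y+r)\log(y+r)-y\log y,\qquad \phi(y)=\Phi'(y)=\log(1+r/y),\qquad G=1/\phi,
\]
with $G(0)=0$. The function $\phi$ is positive and decreasing. The function $G$ is concave on $[0,\infty)$, because $G(y)=r^{-1}\int_0^1y^{1-v}(y+r)^v\,dv$.

\begin{lemma}\label{cross}
Let $1\le m\le N$ and $f=m/N$. Choose a uniformly random $m$-subset of $\{1,\dots,N\}$, and let $S_k$ count its elements in $\{1,\dots,k\}$. The event
\[
\frac{\kappa S_k}m-\frac{k+1}N>c\quad\text{for some }0\le k\le N
\]
is empty if $f\ge\bar f$, and has probability at most $e^{-NI(f)}$ if $f<\bar f$.
\end{lemma}

\begin{proof}
Since $k\ge S_k$, the event implies $(\kappa-f)S_k/m>c$, and hence $f<\bar f$. Assume this. Let $(t,a,b)$ be the table at which $I(f)$ is attained, and take $r=f/b-1>0$. Then
\[
b(1+r)=f,\qquad b(t+r)=ta .
\]
For $0\le x\le\tau$ with $\tau>0$, define
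\[
\Psi(\tau,x)=\Phi(\tau)-\Phi(\tau-x)=(\tau+r)\,h\Bigl(\frac x{\tau+r}\Bigr)-\tau\,h\Bigl(\frac x\tau\Bigr).
\]
The second expression shows that
\begin{equation}\label{gap}
\Psi(t,ta)-\Psi(1,f)=h(f)-th(a)-(1-t)h(b)=I(f).
\end{equation}

We first show that
\begin{equation}\label{barrier}
\sigma(\tau+c)\le x\le\tau\quad\Longrightarrow\quad\Psi(\tau,x)\ge\Psi(t,ta).
\end{equation}
Put $\ell(\tau)=(1-\sigma)\tau-\sigma c$, so that $\ell(t)=t(1-a)$. The hypothesis says $0\le\tau-x\le\ell(\tau)$. It therefore suffices to show that $\Phi(\tau)-\Phi(\ell(\tau))$ is minimized at $t$ on the half-line $\ell(\tau)\ge0$. Its derivative has the sign of
\[
G(\ell(\tau))-(1-\sigma)G(\tau).
\]
This expression is nondecreasing, since its derivative is $(1-\sigma)[G'(\ell(\tau))-G'(\tau)]\ge0$. It vanishes at $t$, since $\phi(\ell(t))=\Delta$ and $\phi(t)=\log(a/b)=\Delta-\gamma=(1-\sigma)\Delta$. This proves \eqref{barrier}.

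Next put $q=Nr$ and
\[
M_k=\prod_{i=k-S_k+1}^k\Bigl(1+\frac qi\Bigr),
\]
where an empty product equals $1$. For $k\ge1$, condition on $S_N,\dots,S_k$ and write $j=k-S_k$. With probability $S_k/k$, element $k$ is in the subset and $M_{k-1}=M_k\,k/(k+q)$. With probability $j/k$, it is not, and $M_{k-1}=M_k(1+q/j)\,k/(k+q)$. The conditional mean of $M_{k-1}/M_k$ is therefore
\[
\frac{S_k+(j+q)\mathbf 1\{j>0\}}{k+q}\le1 .
\]
So $M_N,M_{N-1},\dots,M_0$ is a nonnegative supermartingale.

Now $\log M_k$ is a sum of values $\phi(i/N)$ of a decreasing function. Comparing sums with integrals gives
\[
\log M_k\ge N\Psi\Bigl(\frac{k+1}N,\frac{S_k}N\Bigr),\qquad \log M_N\le N\Psi(1,f).
\]
On the event of the lemma, some pair $(\tau,x)=((k+1)/N,S_k/N)$ satisfies the hypothesis of \eqref{barrier}. Hence $\max_kM_k\ge e^{N\Psi(t,ta)}$. The maximal inequality for nonnegative supermartingales and \eqref{gap} complete the proof.
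\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Condition on $\X$. We may assume $N\ge1$. The threshold $s_p$ is now fixed, because it does not depend on which positives are labeled.

For \eqref{u1}, apply Lemma~\ref{weights} to the weights $w_i=\mathbf 1\{g(x_i)\ge s_p\}$ of the positives, and then to $1-w_i$. For \eqref{u2}, do the same with $w_i=F_n(g(x_i))$. In both cases the conditional probability is at most $2e^{-NR_\kappa}$.

For \eqref{u3}, list the positives by decreasing score, breaking ties by index. For each $s$ there is a $k$ with $\alpha(s)=k/N$ and $\hat\alpha(s)=S_k/m$. An upward error larger than $\epsilon+1/N$ thus implies the event of Lemma~\ref{cross}. For $0\le m<N\bar f$, inequality \eqref{support} is equivalent to
\[
\binom Nm\theta^m(1-\theta)^{N-m}e^{-NI(m/N)}\le e^{-NR_\kappa}\binom Nmf_\circ^m(1-f_\circ)^{N-m}.
\]
Summing over $m$ bounds the probability of an upward error, or of $m=0$, by $e^{-NR_\kappa}$. Reversing the list handles downward errors.

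Finally, $N$ is Binomial$(n,\tP)$, so $\mathbb Ee^{-NR_\kappa}=B(R_\kappa)^n$.
\end{proof}

The allowance $1/N$ in \eqref{u3} does not affect the exponent. Without it, Lemma~\ref{weights} and a union bound over $k$ still give $2(n+1)B(R_\kappa)^n$.

To compare the theorem with \eqref{old}, take $\kappa=1$. The quantity $J$ is the mutual information of a $2\times2$ table, so it also equals $f\kl(u\|t)+(1-f)\kl(v\|t)$ with $v=(t-fu)/(1-f)$. Here $u-t=\epsilon$ and $t-v=f\epsilon/(1-f)$. Pinsker's inequality gives
\begin{equation}\label{pinsker}
R_1\ge\min_{0\le f<1}\Bigl[\kl(f\|\theta)+\frac{2\epsilon^2f}{1-f}\Bigr]\ge-\log\bigl(1-\theta+\theta e^{-2\epsilon^2}\bigr),
\end{equation}
where the last step drops the denominator $1-f$. Even this weakened form removes the first term of \eqref{old}, halves its constant, and replaces $\epsilon^2/18$ by $2\epsilon^2$.

The theorem of \cite{jiang} also states that $\Pr[\AUL_{\rm PU}=\AUL_{\rm PN}]\to1$. This has to be read as convergence in probability. Indeed, with distinct scores and $N\ge2$, exact equality is a nontrivial linear equation in the label indicators, so it has conditional probability at most $\max\{\theta,1-\theta\}$. By \eqref{u2}, \eqref{pinsker} and the Borel--Cantelli lemma, the difference of the two areas tends to $0$ almost surely for every $\D$ and $g$.

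\section{Design of the Shrinkage Estimator}\label{s4}
This section chooses $\kappa$, first with knowledge of the labeling rate and then without it. We assume $0<\epsilon<1/2$, since for larger $\epsilon$ the constant estimate $1/2$ is never in error. Put $t_0=1/2-\epsilon$.

\subsection{Overview}
The procedure has three steps.
\begin{enumerate}
\item Compute the plug-in lift curve and its area from the PU test set.
\item Select $\kappa$ by one of the two rules below.
\item Report $T_\kappa$ and $\AUL_\kappa$.
\end{enumerate}
The ranking of candidate models is unchanged. Only the reported values and their guarantees change.

Both rules start from the same observation. When $\hat\alpha=1/2$, the data may be explained equally well by $\alpha=t_0$ and by $\alpha=1-t_0$. No estimator can resolve this ambiguity. We choose $\kappa$ so that no other way of making an error has a smaller cost.

\subsection{Parameter Selection}
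\subsubsection{Known Labeling Rate}
Define
\begin{gather*}
z=\frac{2\epsilon\theta+\sqrt{4\epsilon^2\theta^2+(1-4\epsilon^2)(1-\theta)^2}}{(1-2\epsilon)(1-\theta)},\qquad
A_\pm=1-\theta+\theta z^{\pm1},\\
\kappa_*=\frac{2(1-2\epsilon)\,\theta z\log z}{A_+\log(A_+/A_-)},\qquad
R_*(\epsilon)=-(\tfrac12-\epsilon)\log A_+-(\tfrac12+\epsilon)\log A_- .
\end{gather*}

\begin{theorem}\label{best}
We have $1-2\epsilon<\kappa_*<1$ and $R_{\kappa_*}=R_*(\epsilon)$. Every other $\kappa\in(1-2\epsilon,1]$, including $\kappa=1$, has $R_\kappa<R_*(\epsilon)$.
\end{theorem}

\begin{proof}
The number $z$ is the positive root of
\[
(1-2\epsilon)(1-\theta)z^2-4\epsilon\theta z-(1+2\epsilon)(1-\theta)=0 .
\]
The left side is negative at $1$, so $z>1$. Put $a_*=\theta z/A_+$ and $b_*=\theta/(zA_-)$. Their logits are $\logit\theta\pm\log z$, and the quadratic equation is equivalent to
\begin{equation}\label{balance}
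t_0a_*=(1-t_0)b_* .
\end{equation}
The table $(t_0,a_*,b_*)$ thus has $u=1/2$, and it satisfies the constraint in \eqref{R} for every $\kappa$. Its cost is $R_*(\epsilon)$, by \eqref{balance} and the identities
\[
\kl(a_*\|\theta)=a_*\log z-\log A_+,\qquad \kl(b_*\|\theta)=-b_*\log z-\log A_- .
\]

For this table, $\Delta=2\log z$, $\gamma=\log(A_+/A_-)$, and
\[
f=(1-2\epsilon)a_*=\frac{2a_*b_*}{a_*+b_*}<\sqrt{a_*b_*}.
\]
Hence $\kappa_*=f\Delta/\gamma$, and \eqref{mean} gives $1-2\epsilon<\kappa_*<1$.

By \eqref{first}, $J_u=(\kappa_*-\kappa)\gamma$ at this table. If $\kappa\ne\kappa_*$, a small change of $u$ lowers the cost, so $R_\kappa<R_*(\epsilon)$. If $\kappa=\kappa_*$, then $u=1/2$ minimizes $J(f,\cdot)$, and \eqref{first} gives $I'(f)=\logit\theta-\logit f$. So $f$ is a stationary point of $\kl(\cdot\|\theta)+I$. This function is convex by Lemma~\ref{convex}, and therefore $R_{\kappa_*}=R_*(\epsilon)$.
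\end{proof}

A known lower bound $\theta'\le\theta$ can be used in place of $\theta$, and the guarantee computed for $\theta'$ remains valid. Indeed, for fixed $\kappa$ the function $I$ is nondecreasing and does not depend on $\theta$. Replacing $f$ by $\min\{f,\theta'\}$ shows that the value of $R_\kappa$ at $\theta'$ is at most its value at $\theta$.

\subsubsection{No Prior Knowledge}
If nothing is known about $\tP$ or $\tO$, we take
\[
\kappa_0=\frac{1-4\epsilon^2}{4\epsilon}\log\frac{1+2\epsilon}{1-2\epsilon}.
\]

\begin{theorem}\label{free}
For all $n$, $\D$ and $g$,
\begin{align}
\Pr\bigl[\,\sup_s|T_{\kappa_0}(s)-\alpha(s)|>\epsilon\ \big|\ \X,m\bigr]&\le2(1-4\epsilon^2)^{m/2},\label{f1}\\
\Pr\bigl[\,\sup_s|T_{\kappa_0}(s)-\alpha(s)|>\epsilon\,\bigr]&\le2\bigl[1-\tP\tO\bigl(1-\sqrt{1-4\epsilon^2}\bigr)\bigr]^n.\label{f2}
\end{align}
\end{theorem}

\begin{proof}
We may assume $m\ge1$. Define $S_k$ as in the proof of Theorem~\ref{upper}. Take $r=2\epsilon$ and $q=Nr$, and put $Z_k=(1+q/k)^{S_k}$ for $1\le k\le N$. If $k\ge2$ and $S_k=x\ge1$, the AM--GM inequality for $x$ factors gives
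\[
\mathbb E[Z_{k-1}\mid S_N,\dots,S_k]=\Bigl(1+\frac q{k-1}\Bigr)^{x-1}\Bigl(1+\frac{(k-x)q}{k(k-1)}\Bigr)\le\Bigl(1+\frac qk\Bigr)^x .
\]
If $S_k=0$, then $Z_{k-1}=Z_k=1$. Thus $Z_N,\dots,Z_1$ is a nonnegative supermartingale that starts at $(1+2\epsilon)^m$.

Suppose that an upward error occurs at $t=k/N$ and $u=S_k/m$. This means $u>1/2+(t-t_0)/\kappa_0$. Since $G$ is concave and $G'(t_0)/G(t_0)=2/\kappa_0$,
\[
G(t)\le2G(t_0)\Bigl(\frac12+\frac{t-t_0}{\kappa_0}\Bigr)<2G(t_0)u .
\]
This rules out $k=0$, and it gives
\[
\log Z_k=\frac{mu}{G(t)}>\frac m2\log\frac{1+2\epsilon}{1-2\epsilon}.
\]
By the maximal inequality, an upward error has probability at most $(1-4\epsilon^2)^{m/2}$. Reversing the list proves \eqref{f1}. Averaging over $m$, which is Binomial$(n,\tP\tO)$, proves \eqref{f2}.
\end{proof}

Because \eqref{f1} is conditional on $m$, we may choose $\epsilon=\frac12\sqrt{1-(\delta/2)^{2/m}}$ for $m\ge1$ and $0<\delta<1$. This gives a band for the whole lift curve, and hence an interval for AUL, with coverage at least $1-\delta$. It is computed from the PU test set alone. Its half-width is strictly less than the usual Massart half-width $\sqrt{\log(2/\delta)/(2m)}$.

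\section{Optimality Evaluation}\label{s5}
We first construct hard distributions, then use them to prove lower bounds, and finally compare the guarantees. The tools are the standard method of types \cite{cover} and a two-point argument.

\subsection{Hard Distributions}\label{hard}
Assume $\tP\le p<1-\tP$. Given a table $(t,a,b)$ of cost $K$, put $\pi=\tP e^{-K}/B(K)\le\tP$. Let $g(x)$ be the first coordinate of $x$, and let any other coordinates be independent and uniform on $(0,1)$. We use three blocks of scores and the following seven positive proportions $Q$, which sum to $1$.
\begin{center}
\begin{tabular}{l|c|c|c}
block & labeled positive & unlabeled positive & negative\\\hline
top, $(2,3)$ & $\pi ta$ & $\pi t(1-a)$ & $p-\pi t$\\
middle, $(1,2)$ & -- & -- & $1-p-\tP$\\
bottom, $(0,1)$ & $\pi(1-t)b$ & $\pi(1-t)(1-b)$ & $\tP-\pi(1-t)$
\end{tabular}
\end{center}
Let $\D$ have class prior $\tP$. A positive falls in the top block with probability $t$ and in the bottom block otherwise. A negative falls in the three blocks with probabilities proportional to the last column. Within each block the score is uniform. This distribution meets the conditions under which \cite{jiang} proves \eqref{old}: the score quantile is unique, and the positive scores have a continuous distribution function.

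By the chain rule, the relative entropy of $Q$ with respect to the true probabilities of the seven cells is
\[
\kl(\pi\|\tP)+\pi K=-\log B(K).
\]
Choose integer cell counts $nQ+O(1)$ with total $n$ and with exactly $\lfloor np\rfloor+1$ samples in the top block. Let $E_n$ be the event that these counts occur. Stirling's formula gives
\begin{equation}\label{type}
\Pr[E_n]^{1/n}\to B(K).
\end{equation}

On $E_n$, the threshold $s_p$ is the smallest score in the top block. Also, $F_n$ is at least $1-p$ at the top scores and at most $\tP+o(1)$ at the bottom scores. Hence, uniformly on $E_n$,
\begin{equation}\label{values}
\begin{gathered}
\alpha(s_p)=t+o(1),\qquad \hat\alpha(s_p)=u+o(1),\\
|\AUL_{\rm PN}-t|\le\tP+o(1)\quad\text{if }p=\tP .
\end{gathered}
\end{equation}

\subsection{Results}
Below, suprema range over all $g$ and all $\D$ with class prior $\tP$. Infima range over all estimators $T$ computed from $\hat\X$. They may be randomized and may depend on $g$, $p$, $\epsilon$, $\tP$ and $\tO$.

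\begin{theorem}\label{lower}
Let $\tP\le p<1-\tP$.
\begin{enumerate}
\item[(a)] For $\epsilon$ and $\kappa$ as in Theorem~\ref{upper},
\[
\lim_{n\to\infty}\Bigl(\sup_{\D,g}\Pr\bigl[|T_\kappa(s_p)-\alpha(s_p)|>\epsilon\bigr]\Bigr)^{1/n}=B(R_\kappa).
\]
\item[(b)] For $0<\epsilon<1/2$,
\[
\lim_{n\to\infty}\Bigl(\inf_T\sup_{\D,g}\Pr\bigl[|T-\alpha(s_p)|>\epsilon\bigr]\Bigr)^{1/n}=B(R_*(\epsilon)).
\]
For every $\tP<1/2$, the same limit holds for estimating the whole lift curve in the supremum norm.
\item[(c)] For $0<\epsilon<1/2-\tP$,
\[
\liminf_{n\to\infty}\Bigl(\inf_T\sup_{\D,g}\Pr\bigl[|T-\AUL_{\rm PN}|>\epsilon\bigr]\Bigr)^{1/n}\ge B(R_*(\epsilon+\tP)).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{upper} and~\ref{best}. For the supremum norm we use the bound $2(n+1)B(R_\kappa)^n$ noted in Section~\ref{s3}. It remains to prove the lower bounds.

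(a) Take a table that satisfies the constraint in \eqref{R} and has cost close to $R_\kappa$. Increase $a$ slightly, keeping $t$ and $b$ fixed. This increases $u$, so $\frac12+\kappa(u-\frac12)-t>\epsilon$. By \eqref{values}, the event $E_n$ forces an error for large $n$. Now apply \eqref{type} and let the cost tend to $R_\kappa$.

(b) Fix $\epsilon'\in(\epsilon,1/2)$. Take the table $(t_0,a_*,b_*)$ from the proof of Theorem~\ref{best}, with $\epsilon'$ in place of $\epsilon$, and its mirror image $(1-t_0,b_*,a_*)$. Both have cost $R_*(\epsilon')$, and hence the same $\pi$. Section~\ref{hard} gives two distributions $\D_-$ and $\D_+$.

An observer cannot separate unlabeled positives from negatives, and so sees only five cells. By \eqref{balance}, these five cells have the same proportions in the two constructions. We can therefore choose the events $E_n^-$ and $E_n^+$ with identical observed counts. Given either event, the observed cells appear in uniformly random order, and the scores are independent and uniform within their blocks. So $T$ has the same law under $\D_-$ given $E_n^-$ as under $\D_+$ given $E_n^+$.

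By \eqref{values}, the target is $1/2-\epsilon'+o(1)$ on $E_n^-$ and $1/2+\epsilon'+o(1)$ on $E_n^+$. For large $n$, a value $T\ge1/2$ is thus an error on $E_n^-$, and a value $T<1/2$ is an error on $E_n^+$. Under one of the two distributions, the error probability is therefore at least
\[
\tfrac12\min\bigl\{\Pr\nolimits_{\D_-}[E_n^-],\ \Pr\nolimits_{\D_+}[E_n^+]\bigr\}.
\]
This bound does not depend on $T$. Apply \eqref{type} and let $\epsilon'\downarrow\epsilon$, using the continuity of $R_*$. Taking $p=1/2$ gives the lower bound for the whole curve.

(c) Repeat the argument of (b) with $p=\tP$ and $\epsilon'\in(\epsilon+\tP,1/2)$. By \eqref{values}, for large $n$ the true area is below $1/2-\epsilon$ on $E_n^-$ and above $1/2+\epsilon$ on $E_n^+$. Let $\epsilon'\downarrow\epsilon+\tP$.
\end{proof}

\subsection{Discussions}
\emph{Comparison with the earlier bound.} For $\tO=1/2$, a value used in the experiments of \cite{jiang}, our formulas become
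\[
z=\frac{1+2\epsilon}{1-2\epsilon},\qquad\kappa_*=1-4\epsilon^2,\qquad R_*(\epsilon)=\kl(\tfrac12+\epsilon\,\|\,\tfrac12).
\]
At $\epsilon=0.05$, the base of our bound is about $1-5.0\times10^{-3}\,\tP$. The base of the second term of \eqref{old} is about $1-6.9\times10^{-5}\,\tP$. The exponent is therefore about $72$ times larger.

\emph{The gain from shrinkage.} As $\epsilon\to0$, the minimizer in \eqref{pinsker} tends to $\theta$, so $R_1\ge(2+o(1))\epsilon^2\theta/(1-\theta)$. At $\theta=1/2$ this gives $R_*/R_1\to1$. There the gain from shrinkage is strict but of lower order.

The gain is of first order when most positives are labeled. Fix $\epsilon$, let $\theta\to1$, and put $L=-\log(1-\theta)$. Then $K=(1-f)L+O(1)$ uniformly over tables. For $\kappa=1$ the supremum of $f$ is $1-\epsilon$, so $R_1=\epsilon L+O(1)$. The table of Theorem~\ref{best} has $f=(1-2\epsilon)a_*$ with $\theta<a_*<1$, so $R_*=2\epsilon L+O(1)$. Hence $R_*/R_1\to2$.

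\emph{Sharpness without prior knowledge.} As $\theta\to0$, we have $z\to\sqrt{(1+2\epsilon)/(1-2\epsilon)}$, and so
\[
\frac{1-e^{-R_*(\epsilon)}}{\theta}\to1-\sqrt{1-4\epsilon^2}.
\]
By Theorem~\ref{lower}(b), no estimator satisfies \eqref{f2} for all $\tO$ with a larger number in place of $1-\sqrt{1-4\epsilon^2}$, whatever the leading constant.

\emph{Sharpness for AUL.} Letting $\tP\to0$ in Theorem~\ref{lower}(c) shows that $R_*(\epsilon)$ is the largest $R$ for which some AUL estimator obeys \eqref{new} for every class prior. For a fixed $\tP<1/2-\epsilon$, we show only that the optimal $R$ for AUL lies between $R_*(\epsilon)$ and $R_*(\epsilon+\tP)$.

\section{Conclusion}\label{s6}
We determined the exact worst-case error exponent of PU lift estimation on imbalanced data, both for the plug-in estimator and over all estimators. The two exponents differ. The larger one is attained by an explicit shrinkage, with a bound that holds at every sample size. The same bound holds for AUL, where it is optimal in the limit of extreme imbalance. We leave open the exact AUL exponent at a fixed class prior, and whether the allowance $1/N$ in \eqref{u3} can be removed while keeping the constant $2$.

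\end{document}
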